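\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\F}{\mathrm F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{\bf Large covariance matrix estimation with variable clustering under unobserved factors}
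\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent model for a $p\times p$ covariance matrix combines $r$ common factors, $K$ latent clusters of variables and uncorrelated noise. Its theory requires observed factors, because principal components cannot tell the factors from the clusters. We remove this requirement, with no condition on the factor loadings. The covariance matrix determines all but $4r$ clusters, and this number is sharp. A polynomial-time procedure, which groups variables by the portfolios that hedge them, recovers all but $O(r)$ clusters exactly from $T\gtrsim(r+1)\log p$ Gaussian observations. It knows neither $r$ nor $K$, and $K$ may far exceed $T$. For $T=O(p)$, the resulting covariance estimator attains the minimax Kullback--Leibler rate of an oracle that observes the factors and knows the clusters. For bounded variances, the clustering guarantee extends to dependent and heavy-tailed series, and a second algorithm recovers every cluster under a margin condition that random loadings satisfy.
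\end{abstract}

\section{Introduction}

Portfolio allocation and risk management rely on covariance matrices whose dimension $p$ is comparable to, or larger than, the sample size $T$. Estimation in this regime needs structure. A standard choice is a few common factors together with a sparse residual covariance matrix (Fan, Liao and Mincheva, 2011, 2013).

Li, Qiao and Yu (2025) give evidence that the residual covariance of stock returns is far from sparse. They replace sparsity by the variable clustering model of Bunea et al.\ (2020), which leads to
\begin{equation}\label{intro}
y_{it}=b_i^\top f_t+z_{g(i),t}+e_{it},\qquad i=1,\dots,p,\quad t=1,\dots,T.
\end{equation}
Here $f_t$ holds $r$ common factors, $g(i)$ is the unknown cluster of variable $i$ among $K$ clusters, and the $e_{it}$ are uncorrelated across $i$. Their method regresses on $f_t$ and clusters the residuals, so the factors must be observed. Their Remark~2.3 explains the obstacle to latent factors: the eigenvalues due to the clusters can be as large as those due to the factors, so the spectrum does not separate the two. The restriction matters. A single omitted factor generally gives members of one cluster different residual covariances with the other variables, and equality of those covariances is what the clustering rests on.

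In this paper we ask what is lost when no factor is observed and the loadings are arbitrary. The answer is $O(r)$ clusters, and nothing in the high-dimensional rate of covariance estimation. The reason is that within-cluster differences of the systematic components span at most $r$ dimensions, however many clusters there are. Each cluster that the factors disguise uses up a share of those dimensions. The few disguised clusters can then be treated as additional factors.

The paper makes three contributions.
\begin{itemize}
\item First, we determine how far the clusters are identified. If two representations of one covariance matrix each have at most $r$ factors, then all but $4r$ clusters of either are clusters of the other, and $4r$ cannot be improved (Theorem~\ref{t:id}). Identification results for the related bi-factor model, such as those of Qiao, Chen and Ying (2024), impose rank conditions on the loadings. We impose none.

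\item Second, we recover all but $O(r)$ clusters exactly in polynomial time, with a sample size that does not depend on $K$ (Theorems~\ref{t:clu} and~\ref{t:main}). Under a margin condition we recover all of them (Theorem~\ref{t:all}). The closest work is Zhang et al.\ (2023), on a model similar to that of Ando and Bai (2017). They allow heterogeneous loadings on several factors per cluster, which (\ref{intro}) does not. They prove that the misclassified fraction vanishes when the common factors are pervasive and incoherent, the clusters are balanced and weaker than the factors, and $K^2=o(T)$. After transposing the data, (\ref{intro}) also resembles the mixture model of Tang, Jana and Fan (2024), who assume that the factors dominate the spectrum. Liu et al.\ (2026) remove that assumption. Both papers keep $K$ and $r$ bounded and take the analogues of the $b_i$ to be random draws.

\item Third, we estimate the covariance matrix with Kullback--Leibler loss per variable of order
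\begin{equation}\label{psi}
\psi=\frac{r+1}{T}+\frac Kp\min\Big(1,\frac KT\Big)
\end{equation}
whenever $(r+1)\log p\lesssim T\lesssim p$, uniformly over all loadings (Theorem~\ref{t:main}). No estimator has a better rate, even if it is given the factors and the clusters (Theorem~\ref{t:low}). The rate tends to zero when $r=o(T)$ and $K=o(p)$. The bounds of Li, Qiao and Yu (2025), which are in other norms, need observed factors and $K^2\log p=o(T)$.
\end{itemize}

Several tools are borrowed. Representing each variable by the others is the principle of sparse subspace clustering (Elhamifar and Vidal, 2013), and our $\ell_1$ bound is the gross-exposure constraint of Fan, Zhang and Yu (2012). Keeping an item only when the retained items fail to represent it appears in Engel, Mannor and Meir (2004). Lemma~\ref{l:seq} uses the elliptical potential argument (Abbasi-Yadkori, P\'al and Szepesv\'ari, 2011), and Theorem~\ref{t:all} uses the perceptron bound of Novikoff (1962).

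Section~\ref{s:meth} describes the model and the procedures, Section~\ref{s:th} states the results, and Section~\ref{s:dis} discusses their limits. The proofs are in the appendix.

We write $[p]=\{1,\dots,p\}$. For $G\subset[p]$, $\one_G$ is its indicator vector, $\one_i=\one_{\{i\}}$, and $v(G)=\sum_{i\in G}v_i$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_\F$, the largest absolute entry is $\|\cdot\|_{\max}$, and $\|v\|_\Gamma^2=v^\top\Gamma v$. The symbols $\col$, $\circ$ and $\triangle$ denote column space, entrywise product and symmetric difference. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constant $\lambda$ below and may change between occurrences.

\section{Methodology}\label{s:meth}

\subsection{Model setting}

Let $\cG=\{G_1,\dots,G_K\}$ be disjoint subsets of $[p]$ with sizes $p_1,\dots,p_K$, and let $A=(\one_{G_1},\dots,\one_{G_K})$. The remaining indices form a set $G_0$ of unclustered variables, which is empty in (\ref{intro}). The model is
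\begin{equation}\label{model}
y_t=x_t+e_t,\qquad x_t=Bf_t+Az_t,\qquad \Sigma=\cov(y_t)=\Gamma+D,
\end{equation}
where $B\in\R^{p\times r}$, $\Gamma=\cov(x_t)$ and $D=\cov(e_t)=\diag(d_1,\dots,d_p)$. All vectors have mean zero, and $e_t$ is uncorrelated with $(f_t,z_t)$. The vectors $f_t$ and $z_t$ may be correlated. Only $y_1,\dots,y_T$ are observed. Our procedures use a known constant $\lambda\in(0,1]$, a lower bound on the variance that is specific to each cluster.

\begin{remark}
Replacing $(B,z_t)$ by $(B+AM,z_t-Mf_t)$, for any $K\times r$ matrix $M$, leaves $x_t$ unchanged. We therefore do not try to separate its two parts. The targets are $\Sigma$ and $\cG$. The error of an estimated family $\wh\cG$ is $|\wh\cG\triangle\cG|$, the number of missed clusters plus the number of false ones. A cluster with one wrong member counts as missed.
\end{remark}

\subsection{Clustering by hedging}

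Let $S$ be a positive semidefinite estimator of $\Sigma$, such as the sample covariance matrix. Fix $R\ge1$ and $\eps\in(0,1/100]$, and put $\eta=\lambda\eps^2/6$. Define
\begin{gather*}
\cW_i=\{w\in\R^p:w_i=0,\ \|w\|_1\le R\},\qquad \wh q_i(w)=(\one_i-w)^\top S(\one_i-w),\\
\cH_i=\big\{w\in\cW_i:\wh q_i(w)\le\min\nolimits_{\cW_i}\wh q_i+3\eta\big\}.
\end{gather*}
We call the members of the convex set $\cH_i$ the \emph{hedges} of variable $i$.

A good hedge must put total weight close to one on the cluster of $i$, and close to zero on every other cluster. The hedge of least Euclidean norm should thus consist of equal weights on that cluster, plus a correction that cancels the factor exposure. With arbitrary loadings the correction can dominate. The next algorithm selects a set $J$ of benchmark variables, about $n$ per cluster, on which the correction is small for almost every cluster.

\begin{algo}\label{a1}
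Set $\eps=1/100$ and $n=2\lceil2/\eta\rceil$.
\begin{enumerate}
\item[(a)] Start from $J=\emptyset$. For $i=1,\dots,p$, add $i$ to $J$ unless some $w\in\cH_i$ is supported on the current $J$ and has $\|w\|^2\le(1+\eps)/n$.
\item[(b)] For each $i\in[p]$, choose $\wh w_i\in\cH_i$ supported on the final $J$ with $\|\wh w_i\|^2\le(1+6\eps)/n$. If there is none, set $\wh w_i=0$.
\item[(c)] Join $i$ and $j$ by an edge if $\wh w_i^\top\wh w_j>1/(2n)$. Return the family $\wh\cG$ of connected components that contain at least three members of $J$.
\end{enumerate}
\end{algo}

The second algorithm is slower and aims at complete recovery. Call $G\subset[p]$ \emph{closed} if $|(\one_i-w)(G)|\le\eps$ for all $i\in[p]$ and all $w\in\cH_i$.

\begin{algo}\label{a2}
For each integer vector $v$ with $\|v\|_1\le10/\lambda$ and each $j\in[p]$, form the candidate set $\{i:(Sv)_i\ge(Sv)_j\}$. Among the closed candidates, return those that are minimal under inclusion.
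\end{algo}

Algorithm~\ref{a1} solves $O(p)$ convex programs with linear and quadratic constraints, and Algorithm~\ref{a2} solves $p^{O(1/\lambda)}$. As usual, we count such programs and singular value decompositions as polynomial-time operations. Neither exponent depends on $r$ or $K$.

\subsection{Estimation procedure}\label{s:proc}

Let $R=(c_0T/\log p)^{1/2}$ for a small constant $c_0$ depending on $\lambda$, and let $\lambda_*=\lambda/64$. Split the sample into parts of sizes $T_1=\lfloor T/2\rfloor$ and $T_2=T-T_1$. Sample covariance matrices are not centred.

\medskip\noindent\textbf{Step 1.} We first remove very large loadings by conditioning on a few variables, chosen by a maximum-volume search. For $F\subset[p]$ and $i\notin F$, let $\wh\sigma^2_{i|F}$ be the mean squared residual of $y_{it}$ on $y_{F,t}$ in the first part. Start from $F=\emptyset$ and apply the following moves while either is available:
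\begin{itemize}
\item delete an $i\in F$ with $\wh\sigma^2_{i|F\setminus\{i\}}<16$;
\item if $|F|<R^2$, add an $i\notin F$ with $\wh\sigma^2_{i|F}>32$.
\end{itemize}
Let $Y$ be the $p\times T_2$ data matrix of the second part. From it compute the sample covariance matrix $\wh\Sigma_F$ of $y_{F,t}$ and the least-squares coefficient matrix $\wh\beta$ of $y_{F^c,t}$ on $y_{F,t}$. Let the columns of $O$, a function of $Y_F$, be an orthonormal basis of $\ker Y_F$. The columns of $Y_{F^c}O/8$ form the \emph{working sample}. Divide it into batches $Y_1,\dots,Y_4$ of size $N=\lfloor(T_2-|F|)/4\rfloor$, with sample covariance matrices $S_1,\dots,S_4$.

\medskip\noindent\textbf{Step 2.} Apply Algorithm~\ref{a1} to $S_1$, with $\lambda_*$ in place of $\lambda$, to obtain $\wh\cG$. Let $Q$ project onto the orthogonal complement of $\{\one_G:G\in\wh\cG\}$ in $\R^{F^c}$.

\medskip\noindent\textbf{Step 3.} Let $H$ project onto the left singular vectors of $QY_2$ whose singular values exceed $\theta=2(\sqrt p+\sqrt N)$, and set $\Pi=Q-H$. This step absorbs both the factors and the missed clusters.

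\medskip\noindent\textbf{Step 4.} Multiply the vector of diagonal entries of $\Pi S_3\Pi$ by $(Q\circ Q)^{-1}$, as in Hartley, Rao and Kiefer (1969). Truncate the coordinates to $[\lambda_*,1]$, call them $\wh d_i$, and set $\wh D=\diag(\wh d_i)$.

\medskip\noindent\textbf{Step 5.} Let the $\nu$ columns of $W$ be an orthonormal basis of $\wh D^{-1/2}\col(I-\Pi)$ that includes the normalized vectors $\wh D^{-1/2}\one_G$, $G\in\wh\cG$. Let $\wh\Psi$ be $W^\top\wh D^{-1/2}S_4\wh D^{-1/2}W$ if $\nu\le N/4$, and the diagonal part of this matrix otherwise. With the indices in $F$ listed first, set
\[
\wh\Sigma_*=\wh D^{1/2}\big(W\wh\Psi W^\top+I-WW^\top\big)\wh D^{1/2},\qquad
\wh\Sigma=\begin{pmatrix}\wh\Sigma_F&\wh\Sigma_F\wh\beta^\top\\ \wh\beta\wh\Sigma_F&\wh\beta\wh\Sigma_F\wh\beta^\top+64\,\wh\Sigma_*\end{pmatrix}.
\]

\begin{remark}
Let $S$ be the sample covariance matrix of the first part. Each move in Step~1 raises $\log\det S_{FF}-|F|\log24$ by at least $\log(4/3)$. This quantity starts at zero and never exceeds $p\log\max(1,\|S\|_{\max})$. The whole procedure therefore runs in time polynomial in the size of its input.
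\end{remark}

\section{Theoretical properties}\label{s:th}

We use three conditions. The first is needed throughout, and the other two are alternatives.

\begin{condition}\label{c1}
$v^\top\Gamma v\ge\lambda\,v(G_k)^2$ for all $v\in\R^p$ and $k\in[K]$.
\end{condition}

\begin{condition}\label{c2}
$\Sigma_{ii}\le1$ for all $i\in[p]$.
\end{condition}

\begin{condition}\label{c3}
The $y_t$ are independent $N(0,\Sigma)$ vectors. Each coordinate of $Az_t+e_t$ has variance at most one, and $\min_i d_i\ge\lambda$.
\end{condition}

Condition~\ref{c1} holds if each $z_{kt}$ has residual variance at least $\lambda$ after projection on $f_t$ and the other cluster variables. In particular it holds if $f_t$ and $z_t$ are uncorrelated and $\cov(z_t)\succeq\lambda I$. After rescaling, Conditions~\ref{c1} and~\ref{c2} follow from the assumptions of Li, Qiao and Yu (2025). Condition~\ref{c3} places no bound on $B$. We never assume that the factors are pervasive or that the clusters are balanced.

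The first theorem describes what the covariance matrix determines.

\begin{theorem}\label{t:id}
\textup{(i)} Suppose that $\Sigma$ has two representations \textup{(\ref{model})}, each with at most $r$ factors and each satisfying Condition~\ref{c1} for some $\lambda>0$. If their families $\cG$ and $\cG'$ partition $[p]$ into sets of size at least three, then $|\cG\setminus\cG'|\le4r$.

\noindent\textup{(ii)} For any $K\ge4r$, some $\Sigma$ has two such representations, each with $K$ arbitrarily large clusters, such that $|\cG\setminus\cG'|=|\cG'\setminus\cG|=4r$. Both can be taken to satisfy Conditions~\ref{c1}--\ref{c3} with $\lambda=1/6$.
\end{theorem}

By (ii), at every sample size, any estimator has error at least $4r$ with probability at least $1/2$ under one of the two representations. Algorithm~\ref{a1} attains this order. Its guarantee is deterministic, and depends on the data only through
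\[
\Delta(S)=\sup_{\|v\|_1\le1}\big|(v^\top Sv)^{1/2}-(v^\top\Sigma v)^{1/2}\big|\le\|S-\Sigma\|_{\max}^{1/2}.
\]

\begin{theorem}\label{t:clu}
Let Conditions~\ref{c1} and~\ref{c2} hold. There is a constant $C=C(\lambda)$ such that, if every cluster has at least $C$ members, $R\ge C\sqrt{r+1}$ and
\begin{equation}\label{acc}
(R+1)\Delta(S)\le\eta/3,
\end{equation}
then the output of Algorithm~\ref{a1} satisfies $|\wh\cG\triangle\cG|\le Cr$.
\end{theorem}

\begin{remark}
For fixed $r$ and $R$, (\ref{acc}) holds with probability tending to one whenever $\|S-\Sigma\|_{\max}\to0$ in probability. This covers the strongly mixing series with polynomial tails of Li, Qiao and Yu (2025); see their Lemma~3. For independent Gaussian data, $\Delta(S)$ is of order at most $(\log p/T)^{1/2}$ by (\ref{dev}) below, so $T\gtrsim(r+1)\log p$ suffices.
\end{remark}

Theorem~\ref{t:clu} is informative when $K$ is large relative to $r$. By Theorem~\ref{t:id}(ii), recovering every cluster needs a further condition. Let $P$ be the orthogonal projection onto $\col(B,A)$, and define the margin
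\[
\gamma=\min\big\{\|(I-P)\one_G\|_{\max}:G\subset[p]\text{ is not a union of clusters}\big\}.
\]
The empty set counts as a union. The margin is positive exactly when the loadings create no new binary vector in $\col(B,A)$.

\begin{theorem}\label{t:all}
Let Conditions~\ref{c1} and~\ref{c2} hold. Suppose that $\eps<\gamma$, $\max_iP_{ii}\le\eta/2$, $R\ge2\max_i\|P\one_i\|_1$ and \textup{(\ref{acc})} holds. Then Algorithm~\ref{a2} returns $\cG$.
\end{theorem}

\begin{corollary}\label{cor}
Consider a sequence of models with fixed $r\ge1$ and $\lambda$ that satisfy Conditions~\ref{c1} and~\ref{c2}. Suppose that $G_0=\emptyset$, $\min_kp_k\to\infty$ and $\|S-\Sigma\|_{\max}\to0$ in probability. Let the rows of $B$ be independent draws from a fixed law whose support is bounded and contains a ball. Then, for a small enough constant $\eps$ and a large enough constant $R$, Algorithm~\ref{a2} returns $\cG$ with probability tending to one.
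\end{corollary}

The corollary allows $K$ to diverge or to stay fixed. The latter is the case in which the factor and cluster eigenvalues are all of order $p$. For fixed $K$, Liu et al.\ (2026) also exploit the contrast between continuous and discrete latent variables, by a different method.

We now turn to estimation. The loss is
\[
\ell(\wh\Sigma,\Sigma)=\tr(\wh\Sigma^{-1}\Sigma-I)-\log\det(\wh\Sigma^{-1}\Sigma),
\]
which equals $2\,\mathrm{KL}\{N(0,\Sigma)\,\|\,N(0,\wh\Sigma)\}$. Recall $\psi$ from (\ref{psi}). The next theorem is our main result. It holds for every $B\in\R^{p\times r}$ and every $K\ge1$.

\begin{theorem}\label{t:main}
Let Conditions~\ref{c1} and~\ref{c3} hold. There are constants $c_0$ and $C$, depending only on $\lambda$, with the following property. If $\min_kp_k\ge C$ and $T\ge C(r+1)\log p$, then there is an event $\Omega$ of probability at least $1-p^{-2}$ for which the procedure of Section~\ref{s:proc} satisfies
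\begin{enumerate}
\item[\textup{(i)}] $|\wh\cG\triangle\cG|\le Cr$ on $\Omega$;
\item[\textup{(ii)}] $\E\{p^{-1}\ell(\wh\Sigma,\Sigma)\,1_\Omega\}\le C(\psi+r/p)$.
\end{enumerate}
\end{theorem}

When $T=O(p)$, this gives $p^{-1}\ell(\wh\Sigma,\Sigma)=O_P(\psi)$. The same rate is a lower bound for a much better informed statistician.

\begin{theorem}\label{t:low}
Let $\lambda\le1/8$ and $a\ge1$. There are constants $c$ and $C$, depending only on $a$, with the following property. Suppose that $C(r+1)\le T\le ap$, and let $\cG$ be a known partition of $[p]$ into $K$ sets of size at least eight. For every estimator $\wt\Sigma$ based on $(y_t,f_t)_{t\le T}$, some model with $r$ factors and clusters $\cG$ satisfies Conditions~\ref{c1}--\ref{c3} and
\[
\PP\{p^{-1}\ell(\wt\Sigma,\Sigma)\ge c\psi\}\ge1/2.
\]
\end{theorem}

\begin{remark}\label{r:loss}
(i) If $K\le\sqrt p$, then $\psi\asymp(r+1)/T$, so the clusters do not affect the rate.

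(ii) Li, Qiao and Yu (2025) use the weighted quadratic norm $p^{-1/2}\|\Sigma^{-1/2}\wh\Sigma\Sigma^{-1/2}-I\|_\F$. That norm hardly penalizes omitted structure: the diagonal matrix $D$ already has squared error at most $(K+r)/p$. The loss $\ell$ does penalize it, and also controls the precision matrix. Raising every eigenvalue of $\wh\Sigma$ below $\lambda$ to $\lambda$ does not increase $\ell$, and afterwards
\begin{equation}\label{port}
\lambda\|\wh\Sigma^{-1}-\Sigma^{-1}\|_\F^2\le\|\Sigma^{1/2}(\wh\Sigma^{-1}-\Sigma^{-1})\|_\F^2\le2\lambda^{-1}\ell(\wh\Sigma,\Sigma).
\end{equation}
The middle term, divided by $2p$, is the regret of the portfolio $\wh\Sigma^{-1}\mu$ for the utility $w^\top\mu-w^\top\Sigma w/2$, averaged over unit vectors $\mu$. This average regret is therefore $O_P(\psi)$ as well.
\end{remark}

\section{Discussion}\label{s:dis}

Up to constants, the cost of not observing $r$ factors is $r$ clusters, and the high-dimensional estimation rate is unchanged. Several questions remain. Our constants are large and the procedures need $\lambda$, so a practical version would require data-driven tuning. We have not studied numerical performance. The optimal estimation rate is proved for independent Gaussian data with $T=O(p)$, and the term $r/p$ leaves a gap when $T$ is much larger than $p$. We do not know whether $(r+1)\log p$ can be reduced to $r+\log p$ in polynomial time. Finally, it is natural to ask whether the $O(r)$ bound survives when members of a cluster load unequally on their cluster variable.

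\appendix
\numberwithin{equation}{section}
\section{Proofs of the results in Section~\ref{s:th}}

\subsection{Proof of Theorem~\ref{t:id}}

(i) Primes refer to the second representation. Condition~\ref{c1} gives $\ker\Gamma\subset\ker A^\top$. Hence $V=\col\Gamma$ contains $\col A$, and $\dim V\le K+r$.

Let $\mathcal D=\{i:d_i\ne d_i'\}$ and $e=|\mathcal D|$. Let $\rho$ be the dimension of the space of vectors in $V$ supported on $\mathcal D$. The restrictions to $\mathcal D$ of the vectors in $\ker\Gamma$ form the orthogonal complement of that space in $\R^{\mathcal D}$, which has dimension $e-\rho$. For $v\in\ker\Gamma$ and $v'\in\ker\Gamma'$,
\[
\sum_{i\in\mathcal D}(d_i'-d_i)v_iv_i'=v^\top(\Gamma-\Gamma')v'=0.
\]
This bilinear form is nondegenerate on $\R^{\mathcal D}$, so $(e-\rho)+(e-\rho')\le e$. Thus $\rho+\rho'\ge e$.

The rows of $\Gamma$ and $\Gamma'$ outside $\mathcal D$ agree. So $V$ and $V'$ have the same restriction $V_0$ to $\mathcal D^c$, and $\dim V_0=\dim V-\rho$. Suppose that $a$ clusters of $\cG$ lie inside $\mathcal D$. The other $K-a$ clusters have nonempty intersections with $\mathcal D^c$, which we call traces. Their indicators lie in $V_0$. Put $s=\dim V_0-(K-a)$. Then $0\le s\le r-\rho+a$, and similarly for $s'$. Therefore
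\[
s+s'\le2r-e+a+a'.
\]

Join a trace of $\cG$ to a trace of $\cG'$ when they intersect. The number of components of this bipartite graph is the dimension of the intersection of the two spans of trace indicators. It is therefore at least
\[
(K-a)+(K'-a')-\dim V_0=K-a-s'=K'-a'-s.
\]
It follows that the components with two or more traces of $\cG$ contain at most $2s'$ of them in total, and that at most $s$ components have two or more traces of $\cG'$. So all but $2s'+s$ traces of $\cG$ are also traces of $\cG'$.

If $G\in\cG$ and $G'\in\cG'$ have the same trace but differ, then one of them meets $\mathcal D$ without lying inside it. There are at most $e-3a$ such clusters in $\cG$ and at most $e-3a'$ in $\cG'$. Altogether,
\[
|\cG\setminus\cG'|\le a+2(s+s')+(e-3a)+(e-3a')\le4r.
\]

(ii) Take a partition $H_1,\dots,H_K$ into large sets. Let $y_i=\zeta_k+\xi_i$ for $i\in H_k$, where all $\zeta_k$ and $\xi_i$ are independent $N(0,1/2)$. Pick $j_l\in H_{2l-1}$ for $l\in[2r]$. Form $\cG$ by moving $j_l$ to $H_{2l}$ for $l\le r$, and form $\cG'$ by doing so for $r<l\le2r$. Each partition has $4r$ sets that the other lacks.

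To represent $y$ with $\cG$, write $\xi_{j_l}=\xi_l'+\xi_l''$ with independent $N(0,1/4)$ terms, for $l\le r$. Take $z=\zeta$, $f_l=\zeta_{2l-1}-\zeta_{2l}+\xi_l'$ with loading vector $\one_{j_l}$, and $e_{j_l}=\xi_l''$. For all other $i$ take $e_i=\xi_i$. Then
\[
v^\top\Gamma v=\tfrac12\sum_kv(H_k)^2+\tfrac14\sum_{l\le r}v_{j_l}^2.
\]
Condition~\ref{c1} with $\lambda=1/6$ follows from $(\alpha\pm\beta)^2\le6(\alpha^2/2+\beta^2/4)$. The other conditions are immediate, and $\cG'$ is treated in the same way. \qed

\subsection{Proof of Theorem~\ref{t:clu}}

We first prove two lemmas under Conditions~\ref{c1} and~\ref{c2}. Since $(\eta/3)(2\sqrt2+\eta/3)\le\eta$, assumption (\ref{acc}) implies that
\begin{equation}\label{quad}
|v^\top(S-\Sigma)v|\le\eta\quad\text{whenever }\|v\|_1\le R+1\text{ and }\min(v^\top Sv,v^\top\Sigma v)\le2.
\end{equation}
Define
\[
\kappa_i(w)=\|\one_i-w\|_\Gamma^2+\|w\|^2.
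\]
Call $i$ \emph{regular} if $\kappa_i(w)\le\eta$ for some $w\in\cW_i$.

\begin{lemma}\label{l:hedge}
Assume \textup{(\ref{acc})}.
\begin{enumerate}
\item[\textup{(i)}] If $w\in\cW_i$ and $\kappa_i(w)\le\eta$, then $w\in\cH_i$.
\item[\textup{(ii)}] If $i$ is regular and $w\in\cH_i$, then $|(\one_i-w)(G_k)|\le\eps$ for all $k\in[K]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $w\in\cW_i$, let $q_i(w)=(\one_i-w)^\top\Sigma(\one_i-w)$. Because $w_i=0$ and $D\preceq I$,
\[
d_i+\|\one_i-w\|_\Gamma^2\le q_i(w)\le d_i+\kappa_i(w).
\]
By (\ref{quad}), $\wh q_i\ge d_i-\eta$ on $\cW_i$, and $\wh q_i(w)\le d_i+2\eta$ when $\kappa_i(w)\le\eta$. This proves (i).

If $i$ is regular, then $\min\wh q_i\le d_i+2\eta$. Each $w\in\cH_i$ then has $\wh q_i(w)\le d_i+5\eta$, so $q_i(w)\le d_i+6\eta$ by (\ref{quad}). Hence $\|\one_i-w\|_\Gamma^2\le6\eta=\lambda\eps^2$, and Condition~\ref{c1} gives (ii).
\end{proof}

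The second lemma is where the number of factors enters. Put $\delta=\eps/(2n)$, and let $L$ be the largest solution of $(1+\delta)^L=1+4L$. Both depend only on $\lambda$. Given an ordered list of distinct indices, let $m(i)$ be the number of terms that precede $i$ and belong to its cluster. Set $m(i)=\infty$ for $i\in G_0$.

\begin{lemma}\label{l:seq}
Let $R\ge1+2\sqrt{\delta Lr}$. In any list one can mark at most $Lr$ terms so that the following holds. Every unmarked term $i$ with $m(i)\ge1$ has a vector $w\in\cW_i$, supported on the preceding terms, with
\[
\kappa_i(w)\le1/m(i)+\eps/n.
\]
\end{lemma}

\begin{proof}
For a term with $1\le m(i)<\infty$, let $a_i$ put weight $1/m(i)$ on each preceding member of its cluster. For $i\in G_0$, let $a_i=0$. Put $c_i=\one_i-a_i$. Then
\[
A^\top c_i=0,\qquad\|c_i\|_1\le2,\qquad\|c_i\|^2\le2,\qquad\|a_i\|^2=1/m(i).
\]
If $j$ precedes $i$, then $c_j$ is supported on terms preceding $i$ and sums to zero on each cluster. So $c_j$ is orthogonal to $a_i$ and to $\one_i$, and hence to $c_i$.

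The vectors $\phi_i=\Gamma^{1/2}c_i$ have norm at most $2$ by Condition~\ref{c2}. They lie in $\Gamma^{1/2}\ker A^\top$. This space has dimension at most $r$, because $\Gamma^{1/2}$ vanishes on $\ker A^\top\cap\ker B^\top$.

Scan the terms with $m(i)\ge1$ in order. Keep the matrix $M=I+\sum_j\phi_j\phi_j^\top$, summed over the terms marked so far, and mark $i$ if $\phi_i^\top M^{-1}\phi_i>\delta$. If $r=0$, nothing is marked. Otherwise, each mark multiplies $\det M$ by more than $1+\delta$. After $l$ marks, $M-I$ has rank at most $r$ and trace at most $4l$. Thus
\[
(1+\delta)^l\le\det M\le(1+4l/r)^r,
\]
which gives $l\le Lr$.

Let $i$ be unmarked. With sums over the marked terms preceding $i$, the ridge regression identity gives
\[
\min_\alpha\Big\{\big\|\phi_i-\sum\nolimits_j\alpha_j\phi_j\big\|^2+\|\alpha\|^2\Big\}=\phi_i^\top M^{-1}\phi_i\le\delta.
\]
Take the minimizer and put $w=a_i+\sum_j\alpha_jc_j$. Then $\Gamma^{1/2}(\one_i-w)=\phi_i-\sum_j\alpha_j\phi_j$. By orthogonality, $\|w\|^2\le1/m(i)+2\|\alpha\|^2$. So $\kappa_i(w)\le1/m(i)+2\delta$. Finally, $\|w\|_1\le1+2\|\alpha\|_1\le1+2\sqrt{Lr\delta}$.
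\end{proof}

We can now prove the theorem. Choose $C$ so that $p_k\ge n$ for all $k$ and Lemma~\ref{l:seq} applies. Note that $n$ is even, $4/n\le\eta$ and $\eps n\ge1$. Write $n_k=|J\cap G_k|$ for the final $J$. We apply Lemma~\ref{l:seq} to three different lists.

\medskip\noindent\emph{There are few surplus benchmarks.} List $J$ in order of insertion. An unmarked term with $m(i)\ge n$ has a vector $w$ on the preceding terms with $\kappa_i(w)\le(1+\eps)/n\le\eta$. By Lemma~\ref{l:hedge}(i), it would not have been inserted. So all terms with $m(i)\ge n$ are marked, and
\begin{equation}\label{surplus}
|J\cap G_0|+\sum_{k=1}^K(n_k-n)_+\le Lr.
\end{equation}

\noindent\emph{There are few irregular variables.} List $[p]$ with the regular indices first. Since $(2+\eps)/n\le\eta$, every irregular index with $m(i)\ge n/2$ is marked. This includes all irregular indices in $G_0$. It also includes at least half of those in each cluster, because they come last and $p_k\ge n$. So at most $2Lr$ indices are irregular.

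\medskip\noindent\emph{Part (b) fails in few clusters.} Call $G_k$ \emph{plain} if $n_k\le n$ and all its members are regular. At most $3Lr$ clusters are not plain. A plain cluster has $n_k\ge(1-3\eps)n$. Indeed, if $n_k<n$, then some member was not inserted. By Lemma~\ref{l:hedge}(ii), its hedge from part (a) satisfies
\[
(1-\eps)^2\le w(G_k)^2\le n_k\|w\|^2\le n_k(1+\eps)/n.
\]
Call a plain cluster \emph{clean} if part (b) finds a hedge for each of its members. Part (b) can fail only for members of $J$. List $J$ so that, within each plain cluster that is not clean, a failing member comes last. That member has $m(i)=n_k-1\ge(1-4\eps)n$, so
\[
1/m(i)+\eps/n\le(1+6\eps)/n\le\eta.
\]
If it were unmarked, Lemmas~\ref{l:seq} and~\ref{l:hedge}(i) would supply the missing hedge. So it is marked. In total, at most $4Lr$ clusters are not clean.

\medskip\noindent\emph{Most clean clusters are components.} Let $G_k$ be clean, $i\in G_k$ and $b=\one_{J\cap G_k}/n$. Since $\wh w_i(G_k)\ge1-\eps$ and $n_k\le n$,
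\[
\|\wh w_i-b\|^2\le\{(1+6\eps)-2(1-\eps)+1\}/n=8\eps/n.
\]
For any $j\in[p]$ we have $nb^\top\wh w_j=\wh w_j(G_k)$. Consequently
\[
\big|n\,\wh w_i^\top\wh w_j-\wh w_j(G_k)\big|\le\{8\eps(1+6\eps)\}^{1/2}<0.3.
\]
If $j\in G_k$, then $\wh w_j(G_k)\ge0.99$, so $j$ is joined to $i$. If $j\notin G_k$ is regular, then $\wh w_j(G_k)\le0.01$, so it is not. If an irregular $j$ is joined to $i$, then $\wh w_j(G_k)>0.2$, and the restriction of $\wh w_j$ to $G_k$ has squared norm above $0.04/n$. As $\|\wh w_j\|^2\le1.06/n$, each irregular $j$ is joined to at most $26$ clean clusters.

Hence all but $4Lr+52Lr=56Lr$ clusters are clean and are components of the graph. They are returned, since $n_k\ge3$. Every other returned set lies in the union of $G_0$ and the remaining clusters. By (\ref{surplus}), this union contains at most $(56n+1)Lr$ members of $J$, which bounds the number of such sets. \qed

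\subsection{Proofs of Theorem~\ref{t:all} and Corollary~\ref{cor}}

\emph{Proof of Theorem~\ref{t:all}.} For each $i$, put $w^{(i)}=(P\one_i-P_{ii}\one_i)/(1-P_{ii})$. Then $w^{(i)}\in\cW_i$ and
\[
\one_i-w^{(i)}=\frac{(I-P)\one_i}{1-P_{ii}}\in\ker\Gamma,\qquad\kappa_i(w^{(i)})=\frac{P_{ii}}{1-P_{ii}}\le\eta.
\]
So every $i$ is regular and $w^{(i)}\in\cH_i$. By Lemma~\ref{l:hedge}(ii), every cluster is closed. Conversely, if $G$ is closed, the first identity gives $\|(I-P)\one_G\|_{\max}\le\eps<\gamma$. So $G$ is a union of clusters.

It remains to show that each $G_k$ is a candidate. Start from $v=0$. While there are $i\in G_k$ and $j\notin G_k$ with $(Sv)_i\le(Sv)_j$, add $\one_i-\one_j$ to $v$. The diagonal of $S$ is at most $1+\eta$ by (\ref{quad}), so each update raises $v^\top Sv$ by at most $4(1+\eta)$. After $l\ge1$ updates, $v(G_k)=l$ and $\|v\|_1\le2l$. Apply Condition~\ref{c1} and (\ref{quad}) to $v/l$ to obtain
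\[
(\lambda-\eta)l^2\le v^\top Sv\le4(1+\eta)l.
\]
Thus the process stops after at most $5/\lambda$ updates. At that point $G_k=\{i:(Sv)_i\ge\min_{j\in G_k}(Sv)_j\}$, which is a candidate. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{cor}.} Let $\|b_i\|\le b$ almost surely, and let the support contain a ball of radius $\rho\le b$. Let $P_A$ project onto $\col A$, and put $\wt B=(I-P_A)B$. The rows of $\wt B$ have norm at most $2b$. If $B_0$ has rows $b_i-\E b_i$, then
\[
\wt B^\top\wt B=B_0^\top B_0-B_0^\top P_AB_0,\qquad\E\tr(B_0^\top P_AB_0)\le Kb^2=o(p).
\]
So $\wt B^\top\wt B/p$ converges in probability to the positive definite matrix $\cov(b_1)$. With probability tending to one, the entries of $P-P_A=\wt B(\wt B^\top\wt B)^{-1}\wt B^\top$ are thus bounded by a constant times $1/p$. Then $\max_iP_{ii}\to0$ and $\max_i\|P\one_i\|_1$ is bounded.

With probability tending to one, every point of the ball is also within $\rho/4$ of some $b_i$ with $i\in G_1$. Let $G$ split a cluster, write $P\one_G=A\alpha+B\beta$, and suppose that $g=\|\one_G-P\one_G\|_{\max}<1/4$. Comparing two members of the split cluster gives $2b\|\beta\|\ge1-2g\ge1/2$. Consider the centre of the ball and its two translates by $\pm\rho\beta/\|\beta\|$. They yield three members of $G_1$ whose values $b_i^\top\beta$ differ pairwise by at least $\rho\|\beta\|/2$. Two of them have the same value of $\one_G$, so $2g\ge\rho\|\beta\|/2\ge\rho/(8b)$. Hence $\gamma\ge\rho/(16b)$, and Theorem~\ref{t:all} applies. \qed

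\subsection{Proof of Theorem~\ref{t:main}}

We use three standard facts. Let $Z$ be an $N\times q$ matrix of independent standard normal variables.

First, for $t>0$, each of the bounds
\begin{equation}\label{sv}
\|Z\|\le\sqrt N+\sqrt q+t,\qquad\min_{\|v\|=1}\|Zv\|\ge\sqrt N-\sqrt q-t
\end{equation}
fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

Second, let $\mathcal T$ be a subset of the unit ball of $\R^q$ and let $g\sim N(0,I_q)$. With probability at least $1-2e^{-t^2}$,
\[
\sup_{v\in\mathcal T}\big|\|Zv\|-\sqrt N\|v\|\big|\le C\Big(\E\sup_{v\in\mathcal T}|g^\top v|+t\Big)
\]
for an absolute constant $C$ (Liaw et al., 2017). Take $\mathcal T=\{\Sigma^{1/2}v:\|v\|_1\le1\}$. Under Condition~\ref{c2}, the sample covariance matrix of $N$ Gaussian observations then satisfies
\begin{equation}\label{dev}
\Delta(S)\le C(\log p/N)^{1/2}\quad\text{with probability at least }1-p^{-3}.
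\end{equation}

Third, let $\wh\Psi$ be the sample covariance matrix of $N>\nu+1$ draws from a nondegenerate $\nu$-variate law $N(0,\Psi)$. The inverse Wishart mean and the concavity of $\log\det$ give
\begin{equation}\label{wish}
\E\wh\Psi^{-1}=\frac{N\,\Psi^{-1}}{N-\nu-1},\qquad\E\,\ell(\wh\Psi,\Psi)\le\frac{\nu(\nu+1)}{N-\nu-1}.
\end{equation}

We choose $c_0$ small and then the constant $C$ of the theorem large. In particular $R^2$ exceeds any required multiple of $r+1$, $|F|\le2R^2\le2c_0T$ and $N\ge T/10$. Put $\Sigma_*=\cov(y_{F^c,t}\mid y_{F,t})/64$. By Gaussian regression theory, given the first part of the sample, the working sample consists of independent $N(0,\Sigma_*)$ vectors and is independent of $(\wh\Sigma_F,\wh\beta)$.

\begin{lemma}\label{l:cond}
With probability at least $1-e^{-cT}$, $|F|\le2r$ and $\Sigma_*$ has a representation \textup{(\ref{model})} with the following properties. It has at most $3r$ factors, and its clusters are the members of $\cG$ disjoint from $F$. It satisfies Conditions~\ref{c1} and~\ref{c2} with $\lambda_*$, and its noise variances are at least $\lambda_*$.
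\end{lemma}

\begin{proof}
Let $\sigma^2_{i|F}$ be the population residual variance. For a fixed pair $(i,F)$, the variable $T_1\wh\sigma^2_{i|F}/\sigma^2_{i|F}$ is $\chi^2_{T_1-|F|}$. There are at most $p^{5R^2}=e^{5c_0T}$ pairs with $|F|\le2R^2$. For small $c_0$, a union bound shows that all ratios $\wh\sigma^2_{i|F}/\sigma^2_{i|F}$ lie in $[1/2,2]$ with probability at least $1-e^{-cT}$. We work on this event.

At termination, $\sigma^2_{i|F\setminus\{i\}}\ge8$ for all $i\in F$, so $\tr(\Sigma_{FF}^{-1})\le|F|/8$. Suppose that $|F|>2r$, and let the $j>|F|/2$ columns of $U$ be an orthonormal basis of $\ker B_F^\top$. As $U^\top y_{F,t}=U^\top(Az_t+e_t)_F$, Condition~\ref{c3} gives $\tr(U^\top\Sigma_{FF}U)\le|F|$. By the Cauchy--Schwarz inequality,
\[
j^2\le\tr(U^\top\Sigma_{FF}U)\,\tr(U^\top\Sigma_{FF}^{-1}U)\le|F|^2/8,
\]
a contradiction. So $|F|\le2r<R^2$. Termination then implies $\sigma^2_{i|F}\le64$ for all $i\notin F$, which is Condition~\ref{c2} for $\Sigma_*$.

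Replace $f_t$ and $z_t$ by their residuals from linear projection on $y_{F,t}$. The noise $e_{F^c,t}$ is uncorrelated with $y_{F,t}$ and is unaffected. At most $2r$ clusters meet $F$. Treat their cluster variables as factors and their remaining members as unclustered. For any other cluster $G_k$ and any $v$ supported on $F^c$,
\[
\min_\alpha\var(v^\top x_t-\alpha^\top y_{F,t})\ge\min_\alpha\var(v^\top x_t-\alpha^\top x_{F,t})\ge\lambda\,v(G_k)^2.
\]
Dividing all variables by $8$ completes the proof.
\end{proof}

\begin{lemma}\label{l:work}
Fix $F$ as in Lemma~\ref{l:cond}. With probability at least $1-p^{-3}-e^{-cT}$,
\[
|\wh\cG\triangle\cG|\le Cr\quad\text{and}\quad\E\{\ell(\wh\Sigma_*,\Sigma_*)\mid Y_1,Y_2\}\le C(p\psi+r).
\]
\end{lemma}

\begin{proof}
In this proof, $\Sigma_*=\Gamma+D$ denotes the representation in Lemma~\ref{l:cond}.

\medskip\noindent\emph{Step 2.} By (\ref{dev}), $(R+1)\Delta(S_1)\le C\sqrt{c_0}$ with probability at least $1-p^{-3}$. For small $c_0$, Theorem~\ref{t:clu} applies. Allowing for the clusters that meet $F$, it gives $|\wh\cG\triangle\cG|\le Cr$. Since $Q$ annihilates the indicator of each recovered cluster, $q=\rank(Q\Gamma Q)\le Cr\le N/16$.

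\medskip\noindent\emph{Step 3.} Given $Q$, we may write $QY_2=\Lambda Z^\top+QE$. Here $\Lambda\Lambda^\top=Q\Gamma Q$, the matrix $Z$ is $N\times q$ standard normal, and $E$ has independent $N(0,D)$ columns. By (\ref{sv}), with probability at least $1-e^{-cT}$, we have $\|E\|\le\theta$ and $Z^\top Z\succeq(N/4)I$. Weyl's inequality then gives $\rank H\le q$. By construction $\|\Pi Y_2\|\le\theta$, so $\|\Pi\Lambda Z^\top\|\le2\theta$. Hence
\begin{equation}\label{leak}
\rank H\le q,\qquad\tr(\Pi\Gamma)=\|\Pi\Lambda\|_\F^2\le16q\theta^2/N\le Cr(1+p/T).
\end{equation}
From now on we condition on $Y_1$ and $Y_2$ with these properties.

\medskip\noindent\emph{Step 4.} The matrix $Q\circ Q$ is block diagonal, and is the identity on the indices not covered by $\wh\cG$. On a returned set of size $m\ge3$, it equals $(1-2/m)I+m^{-2}\one\one^\top$, with inverse
\[
\frac m{m-2}\Big\{I-\frac{\one\one^\top}{m(m-1)}\Big\}.
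\]
So $(Q\circ Q)^{-1}$ has norm at most $4$ on both $\ell_1$ and $\ell_2$. With $d=(d_i)$, the vector $(Q\circ Q)d$ is the diagonal of $QDQ$.

Write $(\Pi S_3\Pi)_{ii}=(\Pi\Sigma_*\Pi)_{ii}\chi_i$, where $\chi_i\ge0$ has mean one and variance at most $2/N$. Then $(\Pi S_3\Pi-QDQ)_{ii}=\alpha_i+\beta_i$, where
\[
\alpha_i=(\Pi\Gamma\Pi)_{ii}\chi_i-(HDQ+\Pi DH)_{ii},\qquad\beta_i=(\Pi D\Pi)_{ii}(\chi_i-1).
\]
The matrix $HDQ+\Pi DH$ has nuclear norm at most $2q$. Thus $\E\|\alpha\|_1\le\tr(\Pi\Gamma)+2q$ and $\E\|\beta\|^2\le2p/N$. Let $\alpha'$ and $\beta'$ be the images of $\alpha$ and $\beta$ under $(Q\circ Q)^{-1}$. Truncation gives $|\wh d_i-d_i|\le\min(1,|\alpha_i'|)+|\beta_i'|$. Therefore
\begin{equation}\label{derr}
\E\sum_i(\wh d_i-d_i)^2\le2\E\|\alpha'\|_1+2\E\|\beta'\|^2\le C\{(r+1)p/T+r\}.
\end{equation}

\noindent\emph{Step 5.} Let a tilde denote multiplication by $\wh D^{-1/2}$ on both sides. Put $\Psi=W^\top\wt\Sigma_*W$, and complete $W$ to an orthogonal matrix $(W,V)$. The Schur complement formula gives $\det\wt\Sigma_*=\det\Psi/\det(V^\top\wt\Sigma_*^{-1}V)$. Using $\log\det M\le\tr(M-I)$ and $\wt\Sigma_*^{-1}\preceq\wt D^{-1}$, we obtain
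\begin{align}
\ell(\wh\Sigma_*,\Sigma_*)&=\ell(\wh\Psi,\Psi)+\tr(V^\top\wt\Sigma_*V-I)+\log\det(V^\top\wt\Sigma_*^{-1}V)\notag\\
&\le\ell(\wh\Psi,\Psi)+\tr(V^\top\wt\Gamma V)+\tr\{V^\top(\wt D+\wt D^{-1}-2I)V\}\notag\\
&\le\ell(\wh\Psi,\Psi)+\lambda_*^{-1}\tr(\Pi\Gamma)+\lambda_*^{-2}\sum\nolimits_i(\wh d_i-d_i)^2.\label{dec}
\end{align}
The last line uses $V^\top\wh D^{-1/2}=V^\top\wh D^{-1/2}\Pi$, and the fact that $\wt D+\wt D^{-1}-2I$ is diagonal with entries $(\wh d_i-d_i)^2/(\wh d_id_i)$.

It remains to bound $\E\,\ell(\wh\Psi,\Psi)$, for which we also condition on $Y_3$. If $\nu\le N/4$, it is at most $C\nu^2/T$ by (\ref{wish}). Suppose that $\nu>N/4$. Apply (\ref{wish}) to each diagonal entry and Hadamard's inequality to $\Psi^{-1}$. This gives
\[
\E\,\ell(\wh\Psi,\Psi)\le\frac{2\nu}{N-2}+\sum_{j=1}^\nu\log\{\Psi_{jj}(\Psi^{-1})_{jj}\}.
\]
Let column $j$ of $W$ belong to a recovered cluster $G_k$, and put $t^2=\sum_{i\in G_k}1/\wh d_i$. Then $\Psi_{jj}\le t^2$ by Condition~\ref{c2}. For any $a\in\R^\nu$ with $a_j=1$, the vector $v=\wh D^{-1/2}Wa$ has $v(G_k)=t$, so $a^\top\Psi a\ge\lambda_*t^2$. Minimizing over $a$ gives $1/(\Psi^{-1})_{jj}\ge\lambda_*t^2$. The $j$-th summand is thus at most $\log(1/\lambda_*)$.

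There are at most $Cr$ other columns. Each contributes at most $\log(p/\lambda_*^2)$, because $\lambda_*I\preceq\Psi\preceq(p/\lambda_*)I$. Since $r\log p\le T\le40\nu$, the total is at most $C\nu$. In both cases, as $\nu\le K+Cr$,
\[
\E\,\ell(\wh\Psi,\Psi)\le C\nu\min(1,\nu/T)\le C\{K\min(1,K/T)+r\}.
\]
Combining this with (\ref{leak})--(\ref{dec}) proves the lemma.
\end{proof}

We can now prove the theorem. Let $\Omega$ be the event on which the conclusions of both lemmas hold. It has probability at least $1-p^{-2}$, and (i) holds on it.

Let $\beta$ be the population coefficient matrix of $y_{F^c,t}$ on $y_{F,t}$. The chain rule for Kullback--Leibler divergence gives
\[
\ell(\wh\Sigma,\Sigma)=\ell(\wh\Sigma_F,\Sigma_{FF})+\ell(\wh\Sigma_*,\Sigma_*)+\tr\{(64\wh\Sigma_*)^{-1}(\wh\beta-\beta)\Sigma_{FF}(\wh\beta-\beta)^\top\}.
\]
Condition on the first part of the sample and on the working sample, which together determine $\Omega$. On $\Omega$, the first term has mean at most $Cr^2/T\le Cr$ by (\ref{wish}). Also by (\ref{wish}), the third has mean
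\[
\frac{|F|}{T_2-|F|-1}\tr(\wh\Sigma_*^{-1}\Sigma_*)\le\frac{Cr}T\{\ell(\wh\Sigma_*,\Sigma_*)+p\},
\]
where we used $\mu\le2(\mu-1-\log\mu)+2$ for $\mu>0$. Since $r\le T$, Lemma~\ref{l:work} yields (ii). \qed

\subsection{Proof of Theorem~\ref{t:low}}

Here constants may depend on $a$. Let $h(\mu)=\mu-1-\log\mu$, so that $\ell(M,\Sigma)$ is the sum of $h$ over the eigenvalues of $M^{-1}\Sigma$.

We use the following form of Fano's inequality. Let $\pi$ be a prior on models indexed by $\xi$, with data laws $P_\xi$ and covariance matrices $\Sigma_\xi$. Suppose that $\mathrm{KL}(P_\xi\|P_0)\le\mathcal I$ for all $\xi$ and some law $P_0$. Suppose also that $\pi\{\xi:\ell(M,\Sigma_\xi)<\tau\}\le\pi_0<1$ for each fixed positive definite $M$. Then
\begin{equation}\label{fano}
\int P_\xi\{\ell(\wt\Sigma,\Sigma_\xi)<\tau\}\,\pi(d\xi)\le\frac{\mathcal I+\log2}{\log(1/\pi_0)}.
\end{equation}
This is the data processing inequality for that event, applied to the joint law and to $\pi\otimes P_0$.

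It suffices to obtain the three terms $1/T$, $(K/p)\min(1,K/T)$ and $r/T$ separately. Let $f_t\sim N(0,I_r)$, $z_t$ and $e_t$ be independent Gaussian vectors. The reference law $P_0$ has $B=0$, $\cov(z_t)=I/4$ and $D=I/4$, so that $\Sigma_0=(AA^\top+I)/4$. Taking $C$ large makes $p$ large and ensures $r\le p/8$. Also $K\le p/8$. Below, $c_1$ is a small absolute constant.

\medskip\noindent\emph{Noise variances and cluster covariances.} Keep $B=0$ and let $\Sigma_\xi=\Sigma_0+\delta E_\xi$, with $\xi\in\{-1,1\}^m$. We use two families.
\begin{itemize}
\item In the first, $m=p$, $E_\xi=\diag(\xi)$, $\delta^2=c_1/T$, and $\pi$ is uniform.
\item In the second, $m=K(K-1)/2$ and $E_\xi=A\Xi A^\top$, where $\Xi$ is symmetric with zero diagonal and off-diagonal entries $\xi$. Here $\delta^2=c_1/\max(T,K)$, and $\pi$ is uniform on $\{\xi:\|\Xi\|\le C_1\sqrt K\}$. For an absolute constant $C_1$, this set contains at least half of the cube (Vershynin, 2018, Section~4.4).
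\end{itemize}
If $K$ is bounded, the second term is dominated by $1/T$. So we may assume that $m$ is large. For small $c_1$, the perturbation of $D$ or $\cov(z_t)$ has norm at most $1/8$. Then Conditions~\ref{c1}--\ref{c3} hold and $\Sigma_0/2\preceq\Sigma_\xi\preceq3\Sigma_0/2$.

In both families, $\|\Sigma_0^{-1/2}E_v\Sigma_0^{-1/2}\|_\F^2\asymp\|v\|^2$ for $v\in\R^m$. In the first, the left side equals $v^\top(\Sigma_0^{-1}\circ\Sigma_0^{-1})v$. If $Q$ projects onto $\ker A^\top$, then $4Q\preceq\Sigma_0^{-1}\preceq4I$ and $Q\circ Q\succeq I/2$, so the claim follows from the Schur product theorem. In the second, it follows from $A^\top\Sigma_0^{-1}A=\diag\{4p_k/(1+p_k)\}$. Thus we may take $\mathcal I$ to be an absolute constant times $c_1m$.

The sum $\ell(M,\Sigma_\xi)+\ell(M,\Sigma_{\xi'})$ is minimized at $M=(\Sigma_\xi+\Sigma_{\xi'})/2$. With $\mu_j\in[1/3,3]$ the eigenvalues of $\Sigma_\xi^{-1}\Sigma_{\xi'}$, the minimum is
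\[
\sum_j\log\Big\{1+\frac{(\mu_j-1)^2}{4\mu_j}\Big\}\ge c\,\delta^2\|\xi-\xi'\|^2.
\]
Let $\tau$ be a small multiple of $m\delta^2$. Any two points with $\ell(M,\Sigma_\xi)<\tau$ are then within Hamming distance $m/4$. By Hoeffding's inequality we may take $\pi_0=2e^{-m/8}$. For small $c_1$, the right side of (\ref{fano}) is at most $1/2$. This gives the first two terms.

\medskip\noindent\emph{Loadings.} Let $r\ge1$ and $B=\delta\xi$, with $\xi$ uniform on $\{-1,1\}^{p\times r}$ and $\delta^2=c_1/T$. Then $\Sigma_\xi=\Sigma_0+BB^\top$, Conditions~\ref{c1}--\ref{c3} hold, and
\[
\mathrm{KL}(P_\xi\|P_0)=\tfrac T2\tr(B^\top\Sigma_0^{-1}B)\le2c_1pr.
\]
Put $x=p\delta^2\ge c_1/a$, $\vartheta=\min(1,x)/4$ and $\tau=r\,h(1+x/2)$. Then $\tau\asymp rp/T$.

Fix $M$. We may suppose that $\ell(M,\Sigma_{\xi'})<\tau$ for some $\xi'$, which we also fix. On $\col(A,\xi')^\perp$, the matrix $\Sigma_{\xi'}$ acts as $I/4$. Suppose that the compression of $M$ to this space has $j$ eigenvalues above $(1+\vartheta)/4$. By the Courant--Fischer theorem, $M^{-1}\Sigma_{\xi'}$ has at least $j$ eigenvalues below $1/(1+\vartheta)$. So $j\,h\{1/(1+\vartheta)\}<\tau$, which forces $j\le p/4$ when $T\ge Cr$ with $C$ large. Hence there is a subspace of dimension at least $p/2$, not depending on $\xi$, on which $v^\top Mv\le(1+\vartheta)\|v\|^2/4$. Let $\Pi$ project onto it.

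The variable $\|\Pi\xi\|_\F^2$ is a quadratic form in $pr$ independent signs, whose matrix is a projection, and its mean is at least $pr/2$. By the Hanson--Wright inequality (Rudelson and Vershynin, 2013), it deviates from its mean by more than $t$ with probability at most $2\exp[-c\min\{t^2/(pr),t\}]$. So $\|\Pi B\|_\F^2\ge rx/4$ outside a set of prior mass $2e^{-c_2pr}$, where $c_2$ is absolute.

For such $B$, let $s_1\ge\dots\ge s_r$ be the singular values of $\Pi B$. Since $\Sigma_\xi\succeq I/4+BB^\top$, the Courant--Fischer theorem shows that the $l$-th largest eigenvalue of $M^{-1}\Sigma_\xi$ is at least $(1+4s_l^2)/(1+\vartheta)$, for $l\le r$. The average of these $r$ eigenvalues is at least $(1+x)/(1+\vartheta)\ge1+x/2$. As $h$ is convex and increasing on $[1,\infty)$, we get $\ell(M,\Sigma_\xi)\ge\tau$.

So we may take $\pi_0=2e^{-c_2pr}$. For $c_1\le c_2/8$ and large $p$, the right side of (\ref{fano}) is at most $1/2$. This gives the term $r/T$. \qed

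\subsection{Proof of the claims in Remark~\ref{r:loss}(ii)}

The matrix $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ has rank at most $K+r$ and norm at most one, which gives the bound for $D$.

If $(t_j,u_j)$ are the eigenpairs of $\wh\Sigma$, the loss is $\sum_j(u_j^\top\Sigma u_j/t_j+\log t_j)$ plus a term free of $\wh\Sigma$. Since $\Sigma\succeq\lambda I$, each summand decreases in $t_j$ on $(0,\lambda]$. So raising the eigenvalues does not increase the loss.

Now let $\wh\Sigma\succeq\lambda I$, and let $(\mu_j,v_j)$ be the eigenpairs of $\Sigma^{1/2}\wh\Sigma^{-1}\Sigma^{1/2}$. The middle term of (\ref{port}) equals $\sum_j(\mu_j-1)^2v_j^\top\Sigma^{-1}v_j$. We have $v_j^\top\Sigma^{-1}v_j\le1/\lambda$. Also $\mu_jv_j^\top\Sigma^{-1}v_j\le1/\lambda$, because $\mu_j\Sigma^{-1/2}v_jv_j^\top\Sigma^{-1/2}\preceq\wh\Sigma^{-1}$. The second inequality in (\ref{port}) follows from $(\mu-1)^2\le2\max(1,\mu)h(\mu)$, and the first from $\Sigma\succeq\lambda I$. \qed

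\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24.

Ando, T. and Bai, J. (2017). Clustering huge number of financial time series: a panel data approach with high-dimensional predictors and factor structures. \emph{J. Amer. Statist. Assoc.} 112, 1182--1198.

Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Ann. Statist.} 48, 111--137.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.

Elhamifar, E. and Vidal, R. (2013). Sparse subspace clustering: algorithm, theory, and applications. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 35, 2765--2781.

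Engel, Y., Mannor, S. and Meir, R. (2004). The kernel recursive least-squares algorithm. \emph{IEEE Trans. Signal Process.} 52, 2275--2285.

Fan, J., Liao, Y. and Mincheva, M. (2011). High-dimensional covariance matrix estimation in approximate factor models. \emph{Ann. Statist.} 39, 3320--3356.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75, 603--680.

Fan, J., Zhang, J. and Yu, K. (2012). Vast portfolio selection with gross-exposure constraints. \emph{J. Amer. Statist. Assoc.} 107, 592--606.

Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. \emph{J. Amer. Statist. Assoc.} 64, 841--851.

Li, D., Qiao, X. and Yu, C. (2025). Large covariance matrix estimation with factor-assisted variable clustering. arXiv:2501.10942.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, 277--299.

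Liu, Y., Yu, L., Zhao, P. and Zhou, W. (2026). High-dimensional factor and clustering analysis via projected and truncated sample covariance matrix. arXiv:2612.07692.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. \emph{Proc. Symposium on the Mathematical Theory of Automata} 12, 615--622.

Qiao, J., Chen, Y. and Ying, Z. (2024). Exact exploratory bi-factor analysis: a constraint-based optimisation approach. arXiv:2409.00679.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.

Tang, S., Jana, S. and Fan, J. (2024). Factor adjusted spectral clustering for mixture models. arXiv:2408.12564.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Zhang, B., Pan, G., Yao, Q. and Zhou, W. (2023). Factor modeling for clustering high-dimensional time series. \emph{J. Amer. Statist. Assoc.}; arXiv:2101.01908.

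\endgroup
\end{document}
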